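# Approximation Analysis of Minimum Target Set Selection by Comparing Areas

Claude

*Autonomous unpublished manuscript*

**Abstract.** A viral marketing campaign pays for a set of seed users and is judged by the expected number of users it reaches, its *coverage*. Minimum Target Set Selection (MINTSS) asks for the cheapest seed set with coverage at least $\eta$. Goyal, Bonchi, Lakshmanan and Venkatasubramanian proved that, for monotone submodular coverage, the greedy algorithm reaches $\eta-\epsilon$ while paying at most $1+\ln(\eta/\epsilon)$ times the optimum $\kappa$.

We give a simpler proof, with the same constant and for arbitrary costs. Each seed becomes a rectangle whose area is its cost. The rectangles are disjoint and lie under the curve $\kappa/\max(x,\epsilon)$, and the area under that curve is the claimed bound. There is no recurrence to solve, and the last seed needs no separate treatment. The same argument applies when coverage can only be estimated.

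**Keywords:** Social Networks · Influence Propagation · Submodular Cover · Approximation Analysis · MINTSS

## 1 Introduction

Since the work of Kempe et al. (2003), the choice of initial adopters in a social network has been studied as a problem of submodular optimization. They fixed the budget and maximized the coverage. An advertiser with a target audience size faces the converse question: how little can be spent to reach it?

Goyal et al. (2010) studied this question under the name MINTSS. Their main theorem (Theorem 1 there) says that the greedy algorithm overspends by at most a factor $1+\ln(\eta/\epsilon)$ if it may stop $\epsilon$ short of the target $\eta$. Their proof obtains the two terms of this factor from two arguments. The logarithm comes from an exponential decay of the shortfall and pays for all seeds but the last. The $1$ pays for the last seed, which may overshoot the stopping threshold.

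In this paper we obtain both terms at once. What the greedy algorithm pays per unit of coverage is controlled by the shortfall *before* the purchase. That shortfall exceeds $\epsilon$ in every iteration, including the last, so a single curve bounds the price throughout the run.

### 1.1 Our Contributions

- We prove the theorem of Goyal et al. at full strength by one comparison of areas (Section 4.1, Theorem 1). The proof starts from the definitions and uses no outside result.

- Changing one inequality in that proof gives their theorem on estimated coverage (Section 4.1, Theorem 2). Their proof of it is written out only for unit costs. Ours covers all costs, with an explicit accuracy requirement that does not depend on them.

- For completeness, we check that the comparison loses nothing in the worst case (Section 4.2, Proposition 1), and we recover their algorithm for minimizing propagation time (Section 5, Corollary 1).

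Section 2 fixes the notation. Section 3 credits the ideas we use and compares the proof with earlier ones. Section 6 concludes.

## 2 Preliminaries

Let $G=(V,E)$ be a social graph on $n$ nodes. A propagation model assigns to each seed set $A\subseteq V$ its coverage $\sigma(A)\ge 0$, the expected number of nodes that are eventually active. Write $A+w$ for $A\cup\{w\}$. We assume that $\sigma$ is *monotone* and *submodular*: for $A\subseteq B$ and $w\notin B$,
$$\sigma(A)\le\sigma(B),\qquad \sigma(B+w)-\sigma(B)\le\sigma(A+w)-\sigma(A).$$
The independent cascade (IC) and linear threshold (LT) models have both properties (Kempe et al. 2003).

Adding the nodes of a set $T$ to $A$ one at a time, and bounding each increment by submodularity, gives
$$\sum_{w\in T}\bigl(\sigma(A+w)-\sigma(A)\bigr)\ \ge\ \sigma(A\cup T)-\sigma(A)\ \ge\ \sigma(T)-\sigma(A).\tag{1}$$

**Problem 1 (MINTSS).** Given costs $c:V\to\mathbb R_{\ge0}$ and a threshold $0<\eta\le\sigma(V)$, minimize $c(S)=\sum_{w\in S}c(w)$ subject to $\sigma(S)\ge\eta$.

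The graph plays no part in Theorems 1 and 2. They hold for any non-negative monotone submodular function on a finite set, that is, for real-valued submodular set cover.

## 3 Related Work

The proof of Goyal et al. (2010) adapts a technique of Slavík (1997). Let $\kappa$ be the optimal cost, $c_i$ the cost of the $i$th seed, and $r_i$ the shortfall after buying it. The proof has four steps.

1. Pass to the function $\min(\sigma,\eta)$, which is again submodular.
2. Show by averaging over an optimal solution that $r_i\le(1-c_i/\kappa)\,r_{i-1}$.
3. Apply $1+z\le e^z$, unroll the recurrence and take logarithms, to bound the cost of all seeds but the last.
4. Show separately that the last seed costs at most $\kappa$.

The simplest version we know of is that of Crawford (2019, Proposition 2). It follows the same plan, with steps 2 and 4 stated as lemmas. Guillory and Bilmes (2010) use the same split in an interactive setting. One can shorten step 3 by telescoping $c_i\le\kappa\ln(r_{i-1}/r_i)$, but step 4 remains, because the final shortfall may be zero.

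Our proof keeps the averaging inequality behind step 2 and verifies it directly, so step 1 is not needed. It replaces steps 3 and 4 by one integral.

The ingredients are classical. Charging the cost of a greedy choice to what it covers goes back to the set cover analyses of Johnson (1974), Lovász (1975) and Chvátal (1979). For set cover, the bound "price at most optimum over shortfall" is textbook material (Vazirani 2001, Chapter 2). Feige et al. (2004) analyze a greedy algorithm for min-sum set cover by comparing the areas of histograms.

Closest to our argument is Wolsey (1982), who treats exact submodular cover by linear programming duality. His analysis contains, in algebraic form, the numerical inequality that our rectangles express, and a similar harmonic-type sum appears in Al-Thani et al. (2022). We claim only the arrangement of the proof, in which the stopping rule becomes a cap on the price curve and all iterations are treated alike.

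Weighted covering with inexact values has been studied by Han et al. (2017) through sampling, and by Crawford et al. (2019) and Aggarwal et al. (2025) through approximate oracles. We keep the multiplicative error model of Goyal et al.

## 4 Minimum Target Set Selection

### 4.1 A Bicriteria Approximation

Relative to a current seed set $A$, define the *shortfall* $r$ and the *gain* $g(w)$ of a node $w$ by
$$r=\eta-\sigma(A),\qquad g(w)=\min\bigl(\sigma(A+w)-\sigma(A),\ r\bigr).$$
The *price* of a node with positive gain is $c(w)/g(w)$.

> **Algorithm 1** Greedy-Mintss (Goyal et al. 2010)
>
> 1. $A\leftarrow\emptyset$.
> 2. While $r>\epsilon$, add to $A$ a node of least price among those with positive gain.
> 3. Return $S=A$.

Ties are broken arbitrarily. Goyal et al. maximize $g(w)/c(w)$, which is the same rule. Stating it through prices also accommodates nodes of cost zero.

We assume $0<\epsilon\le\eta$. This loses nothing: for larger $\epsilon$ the output is empty, so the bound below holds whenever its right-hand side is non-negative.

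**Theorem 1** (Goyal et al. 2010). *Let $\sigma$ be monotone and submodular, and let $S^*$ be a cheapest set with $\sigma(S^*)\ge\eta$. Then Greedy-Mintss returns a set $S$ with $\sigma(S)\ge\eta-\epsilon$ and*
$$c(S)\le c(S^*)\,\bigl(1+\ln(\eta/\epsilon)\bigr).$$

**Proof.** Put $\kappa=c(S^*)$. In every iteration,
$$\sum_{w\in S^*}g(w)\ \ge\ r,\tag{2}$$
since either some term equals $r$, or no term is truncated and (1) applies. In particular some node outside $A$ has positive gain, so the algorithm proceeds until $\sigma(A)\ge\eta-\epsilon$. Let $u$ be the node chosen and $p$ its price. Every node satisfies $c(w)\ge p\,g(w)$, and summing over $S^*$ gives $\kappa\ge pr$.

Assign to $u$ the rectangle of height $p$ over the interval $(r-g(u),\,r]\subseteq[0,\eta]$. Its area is $c(u)$. The rectangles are disjoint, because the next iteration, if there is one, starts with shortfall $r-g(u)$. For each $x$ in the interval we have $r\ge\max(x,\epsilon)$, so the rectangle lies under the curve $\kappa/\max(x,\epsilon)$. Hence
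$$c(S)\ \le\ \int_0^\eta\frac{\kappa\,dx}{\max(x,\epsilon)}\ =\ \kappa\,\bigl(1+\ln(\eta/\epsilon)\bigr).\qquad\square$$

Under IC and LT, coverage is in practice estimated by simulation. The second paragraph of the proof uses neither monotonicity nor submodularity, so the rectangles can be drawn from the estimates themselves. Only inequality (2) has to be revisited.

**Theorem 2.** *In the setting of Theorem 1, let $\phi>0$ and*
$$\delta=\frac{\phi}{1+\phi}\cdot\frac{\epsilon}{n\eta}.$$
*Let $\sigma'$ be any set function with $(1-\delta)\sigma\le\sigma'\le\sigma$. Run with $\sigma'$ in place of $\sigma$, Greedy-Mintss returns a set $S$ with $\sigma(S)\ge\eta-\epsilon$ and*
$$c(S)\le c(S^*)\,(1+\phi)\bigl(1+\ln(\eta/\epsilon)\bigr).$$

**Proof.** Fix an iteration with current set $A$. Let $r,g$ be the true shortfall and gains, and $r',g'$ those computed from $\sigma'$. Then $r'\ge r$ and $r'>\epsilon$. We have $\sigma(A)<\eta$, since otherwise $r'\le\delta\eta<\epsilon$. By monotonicity, $S^*$ is therefore nonempty.

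For every node $w$,
$$\min(\sigma'(A+w),\eta)\ \ge\ \min(\sigma(A+w),\eta)-\delta\eta,$$
which rearranges to $g'(w)\ge g(w)+(r'-r)-\delta\eta$. Sum this over $S^*$, using $1\le|S^*|\le n$ and inequality (2), whose proof applies to any $A$ with $r>0$:
$$\sum_{w\in S^*}g'(w)\ \ge\ r+(r'-r)-n\delta\eta\ =\ r'-\frac{\phi\,\epsilon}{1+\phi}\ \ge\ \frac{r'}{1+\phi}.$$
So some node outside $A$ has positive estimated gain, and the price $p$ of the chosen node satisfies $(1+\phi)\kappa\ge pr'$. The second paragraph of the proof of Theorem 1 now applies with $r'$, $g'$ and $(1+\phi)\kappa$ in place of $r$, $g$ and $\kappa$. On termination, $\sigma(S)\ge\sigma'(S)\ge\eta-\epsilon$. $\square$

### 4.2 A Tightness Result

The rectangles can fill almost all of the region under the curve. To see this, we cut short the standard bad example for weighted set cover (see Vazirani 2001, Chapter 2).

**Proposition 1.** *Fix $\lambda>1$. On IC instances with $\eta/\epsilon=\lambda$, the ratio $c(S)/c(S^*)$ of Greedy-Mintss comes arbitrarily close to $1+\ln\lambda$.*

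**Proof.** For an integer $N\ge2$, let $\eta=N$, $\epsilon=N/\lambda$ and $m=\lfloor\epsilon\rfloor+1\le N$. Take a node $a$ of cost $1$ with arcs of probability $1$ to $N-1$ leaves, each of cost $2$. Seeding $a$ activates $N$ nodes, so $c(S^*)\le1$. Add isolated nodes $v_{m+1},\dots,v_N$, where $v_j$ costs $(1-1/N)/j$.

At shortfall $j>m$, the node $a$ has price $1/j$, and $v_j$ has the least price among the remaining nodes. The algorithm therefore buys $v_N,\dots,v_{m+1}$ in this order. The shortfall is then $m>\epsilon$, and it buys $a$. Its total cost is
$$1+\Bigl(1-\frac1N\Bigr)\sum_{j=m+1}^{N}\frac1j,$$
which tends to $1+\ln\lambda$ as $N\to\infty$. $\square$

## 5 MINTIME

Let $\sigma^R(A)$ be the expected number of nodes active within $R$ steps. Given a budget $k$ and a threshold $\eta\le n$, MINTIME asks for the least $R\in\{0,\dots,n-1\}$ such that $\sigma^R(A)\ge\eta$ for some $A$ with $|A|\le k$. Suppose that this value exists, and call it $R_{OPT}$. The following consequence of Theorems 1 and 2, and the search that proves it, are due to Goyal et al. (2010, Theorem 6).

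**Corollary 1.** *Suppose each $\sigma^R$ is monotone and submodular, and let $\beta=1+\ln(\eta/\epsilon)$. At most $n$ runs of Greedy-Mintss produce a time $R\le R_{OPT}$ and a set $S$ with $|S|\le\beta k$ and $\sigma^R(S)\ge\eta-\epsilon$. With estimates as in Theorem 2, the same holds for $\beta=(1+\phi)(1+\ln(\eta/\epsilon))$.*

**Proof.** Run the algorithm with unit costs on $\sigma^0,\sigma^1,\dots$, and return the first output of size at most $\beta k$. Each instance is feasible because $\sigma^R(V)=n$. By Theorem 1 or Theorem 2, the search stops no later than $R_{OPT}$. $\square$

## 6 Conclusions

The bicriteria guarantee for MINTSS follows from two facts about each greedy purchase: price times shortfall is at most $\kappa$, and the shortfall exceeds $\epsilon$. Together they place the whole expenditure under one curve, and the area under that curve is the exact worst-case bound. The same picture handles estimated coverage with arbitrary costs. The hardness results of Goyal et al. are independent of this analysis, and we have not revisited them.
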